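\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}

\newcommand{\tr}[1]{\xrightarrow{#1}}

\title{Deciding Whether a Preference\\ Guarantees Path Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A preference over label sequences guarantees path equilibria if, in every finite arc-labelled digraph without dead ends, the nodes can each choose an outgoing arc so that every node obtains a maximal path. This paper asks whether that property can be decided from a description of the preference. The problem is NP-complete when the preference is a finite list of pairs. It is PSPACE-complete when the preference is a finite union of products of $\omega$-regular sets, given by B\"uchi or deterministic parity automata. It is undecidable when the preference is given by an automaton reading two sequences synchronously. The lower bounds hold for strict partial orders. In the two decidable cases, a preference that fails does so on a graph of exponential size in which no arc lies on two cycles, and exponential size can be necessary. The same classification holds for uniform positional optimality in finite one-player games.
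\end{abstract}

\section{Introduction}

Le Roux~\cite{LR} studies finite arc-labelled digraphs in which every node chooses an outgoing arc. The choices form an equilibrium if each node obtains a path that is maximal among the non-self-crossing paths starting there. Maximality refers to an arbitrary binary relation over label sequences, called a preference. He gives a sufficient condition and a necessary condition for a preference to yield an equilibrium in every graph. Both require the preference to be included in a suitable relation over an infinite set, and neither comes with an algorithm. This paper asks the algorithmic question, which seems not to have been raised: \emph{given a finite description of a preference, can one decide whether every graph has an equilibrium?}

The closest earlier results concern positional strategies in games, where deviations may cross themselves and outcomes are totally preordered. Gimbert and Zielonka~\cite{GZ} characterise the total preorders for which both players have optimal positional strategies in finite games. Kopczy\'nski~\cite{Kop} decides positionality of prefix-independent $\omega$-regular win/lose objectives by bounding the size of a counterexample. Casares and Ohlmann~\cite{CO} decide it for all $\omega$-regular win/lose objectives, in polynomial time from a deterministic parity automaton. Preferences that are given by automata and need not be total are studied in~\cite{BGR,BFGR,BGMR}, but the equilibrium problems considered there take one game as input. Here the input is the preference alone, and the question is about all graphs.

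\subsection{Contribution}

This paper determines the complexity of the question for three ways of describing a preference. The set of labels is part of the input.

\begin{itemize}
\item For a finite list of pairs of ultimately periodic sequences, it is NP-complete.
\item For a finite union of products of $\omega$-regular sets, given by B\"uchi automata or by deterministic parity automata, it is PSPACE-complete.
\item For a relation accepted by a synchronous automaton, it is $\Pi^0_1$-complete, hence undecidable.
\end{itemize}

The upper bounds assume no order property, and the lower bounds hold for strict partial orders. All three results are also proved when deviations may cross themselves. In that setting, for finite one-player games, they extend the decidability result of~\cite{CO} from two outcomes to any relation on finitely many $\omega$-regular outcomes. They also show that its polynomial bound does not extend, unless P equals PSPACE.

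Decidability is not obvious even for a finite list. A list of $3n+1$ pairs, each of length $O(n)$, can yield equilibria in all graphs with fewer than $2^n$ nodes and fail in a larger one. The algorithm therefore looks for a certificate of success. A certificate is a relation on the states of the input automaton whose closure under three inference rules is irreflexive. The automaton is never determinised, so certificates have polynomial size. When there is no certificate, the derivations are assembled into a graph without equilibrium. This graph has at most exponential size, and none of its arcs lies on two cycles.

Closing a relation under inference rules, and turning derivations into graphs by fusing nodes, are ideas from~\cite{LR}. Certifying positionality by extra structure on the states of an automaton is in the spirit of the $\varepsilon$-completable automata of~\cite{CO}. The proofs also use the classical decomposition of a route into cycles, as in~\cite{EM}.

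\subsection{Contents}

Section~\ref{sect:def} recalls equilibria and fixes the input formats. Section~\ref{sect:cert} defines certificates and proves that they exist exactly when equilibria are guaranteed. Section~\ref{sect:hard} gives the reductions. Section~\ref{sect:bounds} states the classification and gives two examples.

\subsection{Conventions}

The labels form a non-empty finite set $\Sigma$. A \emph{sequence} is an ultimately periodic infinite word over $\Sigma$. Sequences are written $\alpha,\beta,\gamma$, and finite words $u,w$. A \emph{preference} is a binary relation $\prec$ over sequences, where $\alpha\prec\beta$ means that $\beta$ is better than $\alpha$.

A \emph{route} in a digraph is a finite or infinite list of consecutive arcs. Its \emph{label} is the word that it spells. It is \emph{simple} if it repeats no node. A \emph{cycle} is a non-empty closed route that repeats no node apart from its ends.

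\section{Dalographs and Preferences}\label{sect:def}

Subsection~\ref{subsect:eq} defines two notions of equilibrium and describes what their absence implies. Subsection~\ref{subsect:input} defines the inputs of the decision problem.

\subsection{Equilibria}\label{subsect:eq}

The first two definitions restate those of~\cite{LR}.

\begin{defn}[Dalograph, strategy, path]
A dalograph is a finite digraph with arcs labelled in $\Sigma$, in which every node has an outgoing arc. Self-loops are allowed and parallel arcs are not. A strategy chooses an outgoing arc at each node. A path is an infinite route obtained by following some strategy from some node. Under a strategy, the value of a node is the label of the path obtained from that node.
\end{defn}

Thus a path repeats no node until it closes a cycle, and then it follows that cycle forever. A suffix of a path is a path.

\begin{defn}[Equilibrium]\label{defn:eq}
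A sequence $\alpha$ is beaten at a node $v$ if $\alpha\prec\beta$ for the label $\beta$ of some path from $v$. An equilibrium is a strategy under which the value of no node is beaten at that node. A preference guarantees equilibria if every dalograph has one.
\end{defn}

A cycle through $v$ is said to be beaten at $v$ if $u^\omega$ is, where $u$ is the label of the cycle read from $v$. The next definition allows more deviations.

\begin{defn}[Strong equilibrium]
Strong equilibria are defined by replacing ``path'' with ``ultimately periodic route'' in Definition~\ref{defn:eq}. A preference guarantees strong equilibria if every dalograph has one, parallel arcs being now allowed.
\end{defn}

A strong equilibrium is an equilibrium. For an $\omega$-regular set $W$, let $\alpha\prec\beta$ mean that $\alpha\notin W$ and $\beta\in W$. This preference guarantees strong equilibria exactly when $W$ is positional over finite $\varepsilon$-free Eve-games in the sense of~\cite{CO}.

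The following lemma holds for both notions, with the corresponding meaning of ``beaten''.

\begin{lem}\label{lem:core}
If a dalograph has no equilibrium, then there are a non-empty set $U$ of nodes and a sequence $\sigma(x)$ for each node $x\notin U$, with the following properties.
\begin{enumerate}
\item[(a)] For $x\notin U$, the sequence $\sigma(x)$ is not beaten at $x$.
\item[(b)] For every arc $v\tr{a}x$ with $v\in U$ and $x\notin U$, the sequence $a\sigma(x)$ is beaten at $v$.
\item[(c)] Every cycle inside $U$ is beaten at one of its nodes.
\end{enumerate}
In particular, some sequence is beaten at some node of $U$.
\end{lem}

\begin{proof}
Consider the sets $X$ of nodes at which one can choose arcs leading into $X$ so that no resulting value is beaten at its node. Beating refers to the whole dalograph. The empty set qualifies and the set of all nodes does not. Take $X$ as large as possible, let $\sigma$ give the values, and let $U$ be the complement of $X$. Then (a) holds. If (b) or (c) failed, the node $v$ or the cycle could be added to $X$ without changing the old values. Finally, since every node has an outgoing arc, either an arc leaves $U$ or $U$ contains a cycle. \qed
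\end{proof}

\subsection{Finite Descriptions}\label{subsect:input}

The three input formats are listed by increasing generality. The last two are the $\omega$-recognisable and $\omega$-automatic relations used in~\cite{BGR,BGMR}.

\begin{defn}[Finite, recognisable, automatic]
A finite preference is given by a list of pairs, each sequence being written as $uw^\omega$. A recognisable preference is given as a finite union of products $X_i\times Y_i$, with a nondeterministic B\"uchi automaton for each $X_i$ and each $Y_i$. An automatic preference is given by a deterministic parity automaton over $\Sigma\times\Sigma$.
\end{defn}

Deterministic parity automata translate into B\"uchi automata in polynomial time, so they may also be used for the $X_i$ and $Y_i$. The first two formats have a common form.

\begin{defn}[Presentation]
Consider a B\"uchi automaton with state set $Q$, and let $L(q)$ be the set of sequences accepted from $q$. For $R\subseteq Q^2$, let $\prec_R$ be the union of the products $L(p)\times L(q)$ for $(p,q)\in R$. A presentation of a preference is such an automaton with a relation $R_0$ such that the preference equals $\prec_{R_0}$.
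\end{defn}

A recognisable preference is presented by the disjoint union of its automata. A finite preference is presented by its \emph{suffix automaton}. The states are the distinct suffixes of the listed sequences, all are accepting, and the transitions are $a\alpha\tr{a}\alpha$. Then $L(\alpha)=\{\alpha\}$. Both presentations can be computed in polynomial time.

\begin{defn}[Available state, shown pair]
A state $q$ is available at a node if some path from that node has its label in $L(q)$. Under a strategy, a node shows the pair $(p,q)$ if its value is in $L(p)$ and $q$ is available there.
\end{defn}

So a strategy is a $\prec_R$-equilibrium exactly when no node shows a pair of $R$.

\section{Certificates}\label{sect:cert}

A presentation is fixed throughout this section. Subsection~\ref{subsect:closure} defines certificates and shows how to check them. Subsection~\ref{subsect:exist} proves that a certificate including $R_0$ guarantees equilibria, and Subsection~\ref{subsect:counter} proves the converse. Subsection~\ref{subsect:strong} treats strong equilibria.

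\subsection{A Closure on States}\label{subsect:closure}

Informally, $q\lhd r$ will mean that some structure can be grafted on a node so as to make $q$ available there, although the node cannot choose that structure once $r$ is available.

\begin{defn}[Closure]
For $R\subseteq Q^2$, let $\lhd$ be the least relation on $Q$ that is closed under the following rules.
\begin{description}
\item[Switch.] If $q\tr{a}q'$ and $p\tr{a}p'$ are transitions, $(p',q')\notin R$ and $(p,r)\in R$, then $q\lhd r$.
\item[Trans.] If $q\lhd s$ and $s\lhd r$, then $q\lhd r$.
\item[Loop.] Let $q_{i-1}\tr{a_i}r_i$ be transitions for $1\leq i\leq m$, where $m\geq 1$, such that
\[(a_1\dots a_m)^\omega\in L(p)\quad\mbox{and}\quad(p,r_m)\in R\]
for some $p$. Let $J$ be a non-empty subset of $\{1,\dots,m-1\}$. If $r_i\lhd q_i$ for $i\in J$, and $r_i=q_i$ for the other indices $0<i<m$, then $q_0\lhd r_m$.
\end{description}
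\end{defn}

The relation $R$ occurs both positively and negatively in Switch. For this reason the algorithm will have to search for $R$.

\begin{defn}[Certificate]
A relation $R\subseteq Q^2$ is a certificate if both $\prec_R$ and $\lhd$ are irreflexive.
\end{defn}

The next lemma bounds the cost of checking a certificate. Let $\lambda=2|Q|\,3^{|Q|^2}$.

\begin{lem}\label{lem:check}
Whether $R$ is a certificate is decidable in polynomial space, and in polynomial time for a suffix automaton. Every pair in $\lhd$ has a derivation of height at most $|Q|^2$ whose Loop instances have $m\leq\lambda$.
\end{lem}

\begin{proof}
Irreflexivity of $\prec_R$ means that $L(p)\cap L(q)$ is empty for all $(p,q)\in R$, which takes polynomial time to test. Compute $\lhd$ in rounds, each of which adds the pairs that follow from known pairs by one rule. At most $|Q|^2$ rounds add something. Only Loop needs an argument.

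As in~\cite{SVW}, let the profile of a word $u$ record, for each pair of states, whether a run on $u$ links them, and whether one does so through an accepting state. There are at most $3^{|Q|^2}$ profiles. From the profile of $u$ one computes in polynomial time the profile of $ua$, and whether $u^\omega\in L(p)$.

Guess a Loop instance letter by letter. After $i$ letters, store only $r_i$, the profile of $a_1\dots a_i$, and a bit telling whether $J$ has an element below $i$. This takes nondeterministic polynomial space, hence polynomial space by Savitch's theorem. A shortest instance repeats no stored triple, so $m\leq\lambda$.

A suffix automaton is deterministic, and $u^\omega\in L(p)$ holds exactly when $u$ leads from $p$ to $p$. So for each $p$ one may store, in place of the profile, the state reached from $p$. The search is then a reachability test in a graph of polynomial size. \qed
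\end{proof}

\subsection{Equilibrium Existence}\label{subsect:exist}

The proof below travels inside the set $U$ of Lemma~\ref{lem:core} and changes course whenever Switch allows it. Erasing the cycles of this journey yields a derivation.

\begin{lem}\label{lem:exist}
If $R$ is a certificate, then $\prec_R$ guarantees equilibria.
\end{lem}

\begin{proof}
Assume that $\prec_R$ is irreflexive and that some dalograph has no $\prec_R$-equilibrium. Take $U$ and $\sigma$ from Lemma~\ref{lem:core}. The aim is to derive $q\lhd q$ for some $q$.

For each node $v$ and each state $r$ available at $v$, fix a path from $v$ together with an ultimately periodic accepting run from $r$ on its label. Call \emph{positions} these pairs and their suffixes. There are finitely many positions. Each has a current node and a current state, and the state is available at the node. From a position with node $v$ and state $q$, take one step as follows.
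\begin{itemize}
\item If Switch yields $q\lhd r$ for some $r$ available at $v$, go to the position fixed for $v$ and the first such $r$, in some fixed order. Call this step a \emph{pause}.
\item Otherwise follow the first arc $v\tr{a}v'$ of the path and the first transition $q\tr{a}q'$ of the run. Call this step an \emph{advance}.
\end{itemize}
Some sequence is beaten at a node of $U$, so some position has its node in $U$. Start there and take steps forever. Every advance has the following property.

\smallskip\noindent
$(*)$ \emph{If $a\gamma$ is beaten at $v$, then $\gamma\in L(p')$ for some $p'$ with $(p',q')\in R$. In particular, $\gamma$ is beaten at $v'$.}
\smallskip

Indeed, $a\gamma\in L(p)$ for some $(p,r)\in R$ with $r$ available at $v$. Take a transition $p\tr{a}p'$ with $\gamma\in L(p')$. If $(p',q')\notin R$, then Switch yields $q\lhd r$, and the step would have been a pause. This proves $(*)$, from which three claims follow.

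\smallskip\noindent
\emph{Claim 1. The current node stays in $U$.} If an advance left $U$, then (b) and $(*)$ would show that $\sigma(v')$ is beaten at $v'$, contradicting (a).

\smallskip\noindent
\emph{Claim 2. Let each arc of a cycle be used by some advance. If an advance along this cycle arrives at node $v'$ and state $q'$, and $u$ is the label of the cycle from $v'$, then $u^\omega\in L(p')$ for some $p'$ with $(p',q')\in R$.} The cycle lies in $U$, so by (c) it is beaten at one of its nodes. By $(*)$ it is beaten at the next node, and so at all of them. Now apply $(*)$ to the given advance.

\smallskip\noindent
\emph{Claim 3. A stretch of consecutive advances repeats no node.} Such a stretch follows a single path. At its first repetition it has completed the cycle of that path. The remaining label is then the sequence $u^\omega$ of Claim 2, and it is accepted from the current state $q'$. So $u^\omega\prec_R u^\omega$, a contradiction.

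\smallskip
Some position occurs twice. Consider the list of steps between two of its occurrences, and let $q$ be its state. From now on, call a pause any step that keeps the node and changes the state along $\lhd$. By Trans, consecutive pauses can be merged.

As long as the list contains an advance, take a shortest stretch that begins and ends with an advance and returns to its starting node. One exists because the whole list is closed. By minimality its advances form a cycle. The stretch contains a pause. Otherwise it would be a stretch of the original list, since every replacement leaves a pause behind, and this would contradict Claim 3. Its advances and merged pauses therefore form an instance of Loop with $J$ non-empty, the condition on $p$ being given by Claim 2. Replace the stretch by one pause.

In the end the list is non-empty and contains only pauses. So $q\lhd q$. \qed
\end{proof}

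\subsection{Dalographs without Equilibrium}\label{subsect:counter}

Counterexamples are built from pieces with dangling arcs.

\begin{defn}[Fragment]
A fragment for $R$ is a finite arc-labelled digraph without parallel arcs, together with a set of exits. An exit consists of a source node, a label, and a type in $Q^2\setminus R$. Every node must have an outgoing arc or an exit. To attach a fragment to a disjoint dalograph is to turn each exit into an arc with a target in that dalograph.
\end{defn}

The next lemma says that if $R$ is not a certificate, then nodes showing the pairs outside $R$ can be used to force a pair of $R$.

\begin{lem}\label{lem:fragment}
If $R$ is not a certificate, there is a fragment $H$ for $R$ with the following properties.
\begin{itemize}
\item It has $2^{O(|Q|^4)}$ nodes, and none of its arcs lies on two cycles.
\item If $H$ is attached to a dalograph, and under some strategy the target of each exit shows the type of that exit, then some node of $H$ shows a pair of $R$.
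\end{itemize}
\end{lem}

\begin{proof}
If $L(p)$ meets $L(q)$ for some $(p,q)\in R$, the intersection contains some $uw^\omega$ with $|uw|=O(|Q|^2)$. Let $H$ be a single non-branching path with this label.

Otherwise $\lhd$ is not irreflexive. To each derivation of a pair $q\lhd r$, associate a fragment $K$ with a root $o$.
\begin{itemize}
\item For Switch, $K$ is the node $o$ with one exit, of label $a$ and type $(p',q')$.
\item For Trans, take disjoint fragments $K_1$ for $q\lhd s$ and $K_2$ for $s\lhd r$, and fuse their roots. Equal exits are identified.
\item For Loop, take a new cycle $o_0\tr{a_1}o_1\tr{a_2}\cdots\tr{a_m}o_m$ with $o_0=o_m=o$. For each $i\in J$, fuse $o_i$ with the root of a new fragment $K_i$ for $r_i\lhd q_i$.
\end{itemize}
No parallel arcs arise, since $m\geq 2$ in Loop. Take a derivation of a reflexive pair within the bounds of Lemma~\ref{lem:check}. Let $H$ consist of two copies of its fragment, fused at their roots. It has at most $2\lambda^{|Q|^2}$ nodes, and its only cycles are those created by Loop.

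Attach $H$ and take a strategy as in the statement. Assume that no node of $H$ shows a pair of $R$. Say that a simple route from a node of $H$ \emph{offers} $q$ if it ends with an exit, of type $(p',q')$ say, and some run on its label leads from $q$ to $q'$. Such a route can be continued by a path with label in $L(q')$. That path does not meet $H$, so the whole is a path, and $q$ is available at its first node. The following two statements are proved by induction, for each fragment $K$ used in building $H$, with root $o$ and pair $q\lhd r$.
\begin{enumerate}
\item[(i)] Some route from $o$ within $K$ offers $q$.
\item[(ii)] If $r$ is offered by a route from $o$ that contains no other node of $K$, then $o$ chooses no arc or exit of $K$.
\end{enumerate}

For Switch, the exit offers $q$. If $o$ chose it, the value of $o$ would be in $aL(p')\subseteq L(p)$, so $o$ would show $(p,r)\in R$.

For Trans, (i) comes from $K_1$. Under the assumption of (ii), the root chooses nothing in $K_2$. By (i) for $K_2$, the state $s$ is offered by a route within $K_2$, so the root chooses nothing in $K_1$ either.

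For Loop, follow the cycle from $o$ to the first $o_j$ with $j\in J$, and continue with the route in $K_j$ that offers $r_j$. This offers $q_0$ and proves (i). For (ii), let $i\in J$. Follow the cycle from $o_i$ to the next $o_j$ with $j\in J$ and $j>i$, and continue with the route in $K_j$ that offers $r_j$. If there is no such $j$, follow the cycle to $o$ and continue with the given route that offers $r_m$. In both cases the route is simple, offers $q_i$, and contains no node of $K_i$ but $o_i$. By (ii) for $K_i$, the node $o_i$ chooses its arc on the cycle. The other inner nodes of the cycle have no alternative. So if $o$ chose its arc on the cycle, its value would be $(a_1\dots a_m)^\omega$, and it would show $(p,r_m)\in R$.

Finally, statement (i) for either half of $H$ gives the assumption of (ii) for the other half. So the root of $H$ chooses nothing, a contradiction. \qed
\end{proof}

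One cannot know in advance which node of $H$ will show which pair. The next construction provides for every possibility.

\begin{lem}\label{lem:counter}
If no certificate includes $R_0$, then some dalograph has no $\prec_{R_0}$-equilibrium. It can be chosen with $2^{O(|\Sigma||Q|^6)}$ nodes and with no arc on two cycles.
\end{lem}

\begin{proof}
A \emph{record} is a list of entries $(x,\theta)$, where the $x$ are distinct nodes and $\theta\in Q^2$. It is \emph{final} if it mentions a pair of $R_0$. Build a dalograph and a tree of records together, starting with no nodes and the empty record.

To process a record that is not final, let $R$ be the set of pairs that it mentions fewer than $|\Sigma|$ times. Then $R$ includes $R_0$, so it is not a certificate. Take a new copy of the fragment $H$ of Lemma~\ref{lem:fragment}. Each pair $\theta\notin R$ is recorded with $|\Sigma|$ nodes. Name them $x_{\theta,a}$ for $a\in\Sigma$, and send every exit of type $\theta$ and label $a$ to $x_{\theta,a}$. These nodes are distinct, so no parallel arcs arise. The children of the record are its extensions by one entry $(x,\theta)$, with $x$ in $H$ and $\theta\in R$.

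No pair is ever mentioned more than $|\Sigma|$ times, so the tree has depth at most $|\Sigma||Q|^2$. Its branching and its fragments are bounded by $2^{O(|Q|^4)}$, which gives the size. Exits lead to older nodes. Hence they lie on no cycle, and later fragments do not affect what an older node shows.

Given a strategy on the resulting dalograph, call a record true if $x$ shows $\theta$ for each of its entries $(x,\theta)$. The empty record is true. By Lemma~\ref{lem:fragment}, a true record that is not final has a true child. So some final record is true, and the strategy is not an equilibrium. \qed
\end{proof}

\subsection{Strong Equilibria}\label{subsect:strong}

The requirement that $J$ be non-empty reflects the fact that a path cannot leave a cycle after completing it. For strong equilibria it is replaced as follows.

\begin{defn}[Strong certificate]
Allow $J$ to be empty in Loop. A derivation is grounded if it uses Switch, or if some state $r_i$ in one of its Loop instances is accepting. A relation $R$ is a strong certificate if $\prec_R$ is irreflexive and no pair $q\lhd q$ has a grounded derivation.
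\end{defn}

The preceding lemmas carry over to this notion.

\begin{lem}\label{lem:strong}
Lemmas~\ref{lem:check}, \ref{lem:exist}, \ref{lem:fragment} and~\ref{lem:counter} hold for strong certificates and strong equilibria, where availability refers to ultimately periodic routes and parallel arcs are allowed. The height bound becomes $2|Q|^2$, and both bounds of Lemma~\ref{lem:check} also apply to grounded derivations.
\end{lem}

\begin{proof}
In Lemma~\ref{lem:check}, compute both the derivable pairs and those with a grounded derivation. The stored bit now tells whether an accepting $r_i$ or a grounded premise has been used.

In Lemma~\ref{lem:exist}, build positions from ultimately periodic routes. Claim 3 served only to make $J$ non-empty and is dropped. Every step of the closed list occurs in the final derivation. If the list contains a pause, the derivation uses Switch. Otherwise the list is a period of an accepting run, so some advance enters an accepting state. Either way the derivation is grounded.

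In Lemma~\ref{lem:fragment}, build $H$ from a grounded derivation. Replace (i) by three statements about a derivation of $q\lhd r$ with fragment $K$ and root $o$.
\begin{itemize}
\item If $r$ is available at $o$, then so is $q$.
\item If the derivation uses Switch, then $q$ is available at $o$.
\item If it does not, then $K$ has a non-empty closed route at $o$ whose label has a run from $q$ to $r$ through all the states $r_i$ of its Loop instances.
\end{itemize}
They are immediate for Switch and pass through Trans. For Loop, availability propagates backwards along the cycle: from $r_{i+1}$ at $o_{i+1}$ to $q_i$ at $o_i$ by the arc, and from $q_i$ to $r_i$ by induction. Start from $r_m$ for the first statement, and from a premise that uses Switch for the second. For the third, go round the cycle and insert the closed routes of the $K_i$.

So a grounded derivation of $q\lhd q$ makes $q$ available at the root, by the second statement or by repeating the closed route of the third. Statement (ii) now holds under the sole assumption that $r$ is available at $o$. Its proof is unchanged, except that the availability of $s$ and of the $q_i$ comes from the backward propagation. The contradiction at the root follows as before.

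The proof of Lemma~\ref{lem:counter} needs no change. \qed
\end{proof}

\section{Reductions}\label{sect:hard}

Subsection~\ref{subsect:formula} encodes satisfiability and tiling, and Subsection~\ref{subsect:relay} encodes intersection of automata. Each preference built here either guarantees strong equilibria or does not even guarantee equilibria. So each reduction serves both problems.

\subsection{Formulae}\label{subsect:formula}

Finite formulae and tiling problems can be written in the same way.

\begin{defn}[Periodic formula]
Take a finite set of names. Each name $x$ gives two literals $x$ and $\bar x$, and a Boolean variable $x(z)$ for each $z\in\mathbb N^2$. A pattern $k$ is a family $(\ell_h,\delta_h)$ indexed by $h\in\mathbb Z/d\mathbb Z$, for some $d\geq1$, where $\ell_h$ is a literal and $\delta_h\in\{0,1\}^2$. No two members share both name and offset. The clause of $k$ at $z$ is $\bigvee_h\ell_h(z+\delta_h)$. For a finite set $\Phi$ of patterns and $Z\subseteq\mathbb N^2$, let $\Phi_Z$ be the set of their clauses at the points of $Z$.
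\end{defn}

Take as labels $a$, $b$, $y$, the literals, and a symbol $k_h$ for each pattern $k$ and each of its indices $h$. For $z=(i,j)$ write $\langle z\rangle=a^ib^jy^\omega$. The \emph{preference of $\Phi_Z$} consists of the pairs
\[k_h\,\bar\ell_h\,\langle z+\delta_h\rangle\quad\prec\quad k_{h+1}\,\ell_{h+1}\,\langle z+\delta_{h+1}\rangle\]
for all $k\in\Phi$, all $h$, and all $z\in Z$. No sequence occurs both on the left and on the right, so this is a strict partial order.

\begin{lem}\label{lem:formula}
If $\Phi_Z$ is unsatisfiable, its preference does not guarantee equilibria. If it is satisfiable, its preference guarantees strong equilibria.
\end{lem}

\begin{proof}
Assume that $\Phi_Z$ is unsatisfiable. By compactness a finite subset is. For each variable $x(z)$ of this subset, take a node from which start two separate non-branching paths, labelled $x\langle z\rangle$ and $\bar x\langle z\rangle$. For each of its clauses, take a node with an arc labelled $k_h$ to the node of the $h$-th variable, for every $h$. Given a strategy, declare true the literals that the variable nodes choose. Some clause is false. The value of its node is a left-hand side above, and the matching right-hand side labels a path from that node. So there is no equilibrium.

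Now fix a satisfying assignment. Give the labels weights in $\mathbb N^2$: $(0,0)$ for $y$, $(1,0)$ for $a$, $(0,1)$ for $b$, $(1,1)$ for literals, and $(2,2)-\delta_h$ for $k_h$. A sequence ending in $y^\omega$ has a finite total weight $\mathrm{wt}$. Give it also a score, by
\[e(y^\omega)=0,\qquad e(c\alpha)=f_{c,\mathrm{wt}(\alpha)}(e(\alpha)).\]
The maps $f_{c,z}:\mathbb N\to\mathbb N$ are the identity, except in two cases.
\begin{itemize}
\item For a literal $\ell$, the map $f_{\ell,z}$ is constantly $1$ if $\ell(z)$ is true, and constantly $0$ otherwise.
\item For $k\in\Phi$ and $z\in Z$, pick an index $h_0$ of a true literal in the clause. The map $f_{k_h,\,z+\delta_h+(1,1)}$ is multiplication by $d$ if $h=h_0$. It is constantly $j$ if $h=h_0+j$ with $0<j<d$.
\end{itemize}
Define a total preorder $\leq$ as follows. The sequences not ending in $y^\omega$ are equivalent and lowest. Among the others, a lexicographically smaller weight is better, and at equal weight a larger score is better. The maps $f_{c,z}$ are non-decreasing, and every label but $y$ has non-zero weight, so
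\[\alpha\leq\beta\,\Rightarrow\,c\alpha\leq c\beta\qquad\mbox{and}\qquad c\alpha\leq\alpha.\]
In the pair of index $h=h_0+j$, with $0\leq j<d$, both sides have weight $z+(3,3)$, and the scores are $j$ and $j+1$. So the preference is included in the strict part $<$ of $\leq$. It remains to show that $<$ guarantees strong equilibria. This is the argument behind Dijkstra's algorithm, and the two displayed properties are the isotonicity and monotonicity of~\cite{Sob}.

Suppose otherwise and apply Lemma~\ref{lem:core} to $<$. Nothing beats $y^\omega$, so $U$ contains no cycle labelled only by $y$. Hence every route whose label ends in $y^\omega$ leaves $U$. Only such routes beat anything, so some arc leaves $U$. Among these arcs choose $v\tr{c}x$ with $c\sigma(x)$ greatest. By (b), this sequence is beaten by a route from $v$. Write the label of that route as $uc'\beta$, where $v'\tr{c'}x'$ is its first arc leaving $U$. By (a), $\beta\leq\sigma(x')$. Therefore $uc'\beta\leq c'\beta\leq c'\sigma(x')\leq c\sigma(x)$, a contradiction. \qed
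\end{proof}

\subsection{Relay Preferences}\label{subsect:relay}

In the preferences below, each way of stopping may be beaten by a route to another stop, and some ways of never stopping are bad.

\begin{defn}[Relay preference]
Split the labels into two sets $A$ and $T$. A sequence is terminal if it ends in $t^\omega$ for some $t\in T$. Take a set of sequences, called bad, that is invariant under adding and removing prefixes and whose members have a suffix over $A$. Take also a set of relays $(t,w,t')\in T\times A^+\times T$. The relay preference consists of the pairs $t^\omega\prec w\,t'^\omega$ for all relays, and the pairs $\alpha\prec\beta$ with $\alpha$ bad and $\beta$ terminal.
\end{defn}

A relay preference is a strict partial order. The next lemma describes its failures.

\begin{lem}\label{lem:relay}
If a dalograph has no strong equilibrium for a relay preference, then it has a closed route $P$ with the following properties.
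\begin{enumerate}
\item Deleting the letters of $T$ from the label of $P$ leaves a word $w_1\dots w_m$, where $m\geq1$, the triples $(t_{i-1},w_i,t_i)$ are relays, and $t_m=t_0$.
\item If a cycle made of arcs of $P$ has label $u$, then $u\in T^+$ or $u^\omega$ is bad.
\item The word $w_1\dots w_m$ has a non-empty factor $u$ such that $u^\omega$ is bad.
\end{enumerate}
If the dalograph has no equilibrium, one can also require $|u|\geq 2$ in the third property.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:core} for the relevant notion. Call $(v,t)\in U\times T$ a \emph{stop} if $t^\omega$ is beaten at $v$. Consider a deviation, that is, a path or an ultimately periodic route according to the notion, that starts in $U$ and has a terminal label. Then it reaches, without leaving $U$, a node $v$ where it takes an arc labelled $t$ such that $(v,t)$ is a stop.

Indeed, suppose that it first leaves $U$ by an arc $v\tr{c}x$. Its remainder is terminal, so $\sigma(x)$ is not bad, by (a). So $c\sigma(x)$ is not bad. It is beaten by (b), so it equals $c^\omega$ with $c\in T$. If instead the deviation stays in $U$, its arcs include a cycle labelled by a single letter of $T$, and (c) applies.

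Some sequence is beaten in $U$, and only terminal sequences beat anything, so a stop exists. At any stop $(v,t)$, a beating deviation has label $w\,t'^\omega$ for a relay $(t,w,t')$. So a route in $U$ with label $w\,t'^j$, for some $j\geq0$, leads to a stop $(v',t')$. Iterating until a stop recurs gives $P$ and the first property. The second follows from (c).

Now follow $P$ and erase each cycle as soon as it closes. All arcs get erased. Let $u$ label the first erased cycle that is not labelled in $T^+$. Then $u^\omega$ is bad, so $u\in A^+$. Only letters of $T$ were erased earlier, so $u$ is a factor of $w_1\dots w_m$.

When deviations are paths, cut each one at its first visit to $v'$, which is possible because a path takes the same arc at every visit. The pieces of $P$ are then simple. So $P$ contains no self-loop, and $|u|\geq2$. \qed
\end{proof}

The following reduction uses two copies of an alphabet. Their alternation forces some bad cycle to repeat a single word, which several automata can then test in turn.

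\begin{lem}\label{lem:pspace}
From deterministic finite automata for languages $L_1,\dots,L_n\subseteq\Gamma^+$, one can build in polynomial time a recognisable strict partial order, given by deterministic parity automata, with the following properties. If the $L_j$ have a common word, it does not guarantee equilibria. Otherwise it guarantees strong equilibria.
\end{lem}

\begin{proof}
Let $A$ consist of two copies $\Gamma_i\cup\{\#_i\}$ of $\Gamma\cup\{\#\}$, for $i=1,2$, and let $T=\{t_1,t_2\}$. A sequence is bad if it has a suffix in one of the two copies of
\[(L_1\#L_2\#\dots L_n\#)^\omega.\]
The relays are $(t_1,\#_1w,t_2)$ for $w\in\Gamma_2^*$ and $(t_2,\#_2w,t_1)$ for $w\in\Gamma_1^*$.

This preference is a union of four products. The only automaton that needs comment is the one for the bad sequences of copy $i$. It cuts its input into blocks at the letters $\#_i$, and keeps an index $j$ modulo $n$. If the current block is a copy of a word of $L_j$, it increments $j$. Otherwise it keeps $j$ and signals a failure. It accepts if there are infinitely many blocks and finitely many failures, which is a parity condition. An accepted sequence is clearly bad. Conversely, each failure shifts by one the difference between the block number and $j$. On a bad sequence of copy $i$ some difference is eventually always correct, so the failures stop.

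Let $w$ belong to all the $L_j$. Take nodes $o$, $o_1$ and $o_2$. For $i=1,2$, add a new simple route from $o$ to $o_i$ labelled by copy $i$ of $w$, an arc $o_i\tr{\#_i}o$, and an arc labelled $t_i$ from $o_i$ to a new node with a self-loop labelled $t_i$. The sequence $t_i^\omega$ is beaten at $o_i$ by the path through $o$ and $o_{3-i}$. So in an equilibrium both $o_i$ return to $o$. The value of $o$ is then a copy of $(w\#)^\omega$, which is bad and is beaten at $o$. So there is no equilibrium.

Conversely, assume that some dalograph has no strong equilibrium, and take the factor $u$ of Lemma~\ref{lem:relay}. Since $u^\omega$ is bad, $u$ uses a single copy $i$ and contains $\#_i$. In $w_1\dots w_m$, a letter following $\#_i$ belongs to the other copy. So $u$ is a copy of $w\#$ for some $w\in\Gamma^*$. Badness of $u^\omega$ then means that $w$ belongs to all the $L_j$. \qed
\end{proof}

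\section{Upper Bounds and Lower Bounds}\label{sect:bounds}

Subsection~\ref{subsect:syn} combines the previous two sections. Subsection~\ref{subsect:ex} shows that counterexamples can be large, and that the two guarantees differ.

\subsection{Synthesis}\label{subsect:syn}

The main result answers the question of the introduction.

\begin{thm}\label{thm:main}
Deciding whether a preference guarantees equilibria is
\begin{enumerate}
\item NP-complete for finite preferences;
\item PSPACE-complete for recognisable preferences, whether given by B\"uchi automata or by deterministic parity automata;
\item $\Pi^0_1$-complete for automatic preferences.
\end{enumerate}
The lower bounds hold for strict partial orders. In the first two cases, a negative instance of size $N$ has a counterexample with $2^{N^{O(1)}}$ nodes in which no arc lies on two cycles. All these statements also hold for strong equilibria.
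\end{thm}

\begin{proof}
If $R_0\subseteq R$, then a $\prec_R$-equilibrium is a $\prec_{R_0}$-equilibrium. So by Lemmas~\ref{lem:exist} and~\ref{lem:counter}, the preference $\prec_{R_0}$ guarantees equilibria exactly when some certificate includes $R_0$. Guessing or enumerating $R$ and applying Lemma~\ref{lem:check} gives the first two upper bounds. Lemma~\ref{lem:counter} gives the counterexample. Lemma~\ref{lem:strong} gives the same for strong equilibria.

For an automatic preference, whether a given sequence is beaten at a given node is decidable. Test the finitely many paths or, for the strong notion, test emptiness of the product of the automaton, the sequence and the dalograph. So the negative instances are recursively enumerable.

With zero offsets and $Z=\{(0,0)\}$, the set $\Phi_Z$ is an arbitrary formula in conjunctive normal form. Its preference has one pair per occurrence of a literal. So Lemma~\ref{lem:formula} gives NP-hardness.

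Emptiness of the intersection of deterministic finite automata is PSPACE-complete~\cite{Koz}. Prefixing every word with a fixed letter excludes the empty word. So Lemma~\ref{lem:pspace} gives PSPACE-hardness.

Whether a finite set of Wang tiles can tile the plane is $\Pi^0_1$-complete~\cite{Ber}, and by compactness the plane can be replaced by $\mathbb N^2$. Take the tiles as names and $Z=\mathbb N^2$. One pattern says that each point carries some tile, and patterns with two negative literals forbid mismatched neighbours. Then $\Phi_Z$ is satisfiable exactly when a tiling exists. For fixed $k$ and $h$, the blocks of $a$ on the two sides of a pair differ in length by a constant, and so do the blocks of $b$. So the preference is effectively automatic, and Lemma~\ref{lem:formula} concludes. \qed
\end{proof}

The shape of the counterexamples does not depend on having a finite description.

\begin{cor}
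An arbitrary preference guarantees equilibria if it yields one in every dalograph in which no arc lies on two cycles.
\end{cor}

\begin{proof}
If a dalograph has no equilibrium, then finitely many pairs of the preference already disqualify all its strategies. Apply Theorem~\ref{thm:main} to these pairs. The resulting dalograph has no equilibrium for the whole preference either. \qed
\end{proof}

\subsection{Examples}\label{subsect:ex}

The first example shows that the size bound of Theorem~\ref{thm:main} is optimal up to the degree of the polynomial in the exponent.

\begin{thm}\label{thm:size}
For every $n\geq1$ there is a preference of $3n+1$ pairs, each written with $O(n)$ labels, that does not guarantee equilibria, although every dalograph with fewer than $2^n$ nodes has a strong equilibrium.
\end{thm}

\begin{proof}
Use labels $a_i$, $b_i$, $\bar a_i$, $\bar b_i$ for $1\leq i\leq n$, and a label $t$. Let
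\[I_j=\bar b_1\dots\bar b_{j-1}\,\bar a_j\,b_j\,a_{j-1}\dots a_1\quad(1\leq j\leq n),\qquad I_{n+1}=\bar b_1\dots\bar b_n\,a_n\dots a_1.\]
The pairs are, for $1\leq j\leq n+1$ and $1\leq i\leq n$,
\[t^\omega\prec I_j\,t^\omega,\qquad(a_i\bar a_i)^\omega\prec a_i\dots a_1t^\omega,\qquad(b_i\bar b_i)^\omega\prec a_i\dots a_1t^\omega.\]

Take the complete binary tree of height $n$. Give each node of height $i\geq1$ arcs $a_i$ and $b_i$ to its left and right children, with reverse arcs $\bar a_i$ and $\bar b_i$. Give each leaf an arc $t$ to an extra node with a self-loop $t$. The simple route from each leaf to the next, in cyclic order, is labelled by some $I_j$. So no leaf chooses $t$ in an equilibrium. The strategy then contains a cycle of length two, which is beaten at its upper node. So there is no equilibrium.

The preference is included in the relay preference with $T=\{t\}$ and relays $(t,I_j,t)$, whose bad sequences are those ending in some $(a_i\bar a_i)^\omega$ or $(b_i\bar b_i)^\omega$. So a dalograph without strong equilibrium has a closed route $P$ as in Lemma~\ref{lem:relay}. Give $b_i$ weight $2^{i-1}$, give $\bar b_i$ weight $-2^{i-1}$, and give the other labels weight $0$. Every cycle made of arcs of $P$ has weight $0$, and hence so does every closed portion of $P$.

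The words $I_1,\dots,I_n$ have weight $1$, and $I_{n+1}$ has weight $1-2^n$. So $I_{n+1}$ occurs in $P$. Start $P$ just after such an occurrence. Measured between the words $I_j$, the running weight goes from $0$ to $2^n-1$, and it only rises in steps of $1$. So it takes at least $2^n$ values. Different values are taken at different nodes, because closed portions have weight $0$. \qed
\end{proof}

The second example shows that neither positionality nor the sufficient condition of~\cite{LR} decides whether equilibria are guaranteed. That condition asks for inclusion in an asymmetric relation $<$ whose negation is transitive, such that $u\alpha<u\beta$ implies $\alpha<\beta$, and $\alpha<u\alpha$ implies $u^\omega\not<\alpha$.

\begin{lem}
The preference made of $t^\omega\prec ab\,t^\omega$, $a^\omega\prec t^\omega$ and $b^\omega\prec t^\omega$ guarantees equilibria. It does not guarantee strong equilibria, and it does not meet the sufficient condition of~\cite{LR}.
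\end{lem}

\begin{proof}
It is included in the relay preference with the single relay $(t,ab,t)$, whose bad sequences are those ending in $a^\omega$ or $b^\omega$. No factor of $(ab)^m$ of length at least two is a power of one letter. So equilibria are guaranteed, by Lemma~\ref{lem:relay}. A single node with self-loops $a$, $b$ and $t$ has no strong equilibrium.

If a relation $<$ as above included the preference, its last property would give $t^\omega\not<a\,t^\omega$ and $t^\omega\not<b\,t^\omega$. The latter implies $a\,t^\omega\not<ab\,t^\omega$. So $t^\omega\not<ab\,t^\omega$ by transitivity of the negation, a contradiction. \qed
\end{proof}

\section{Conclusion}

Whether a preference yields an equilibrium in every dalograph is NP-complete for finite preferences, PSPACE-complete for recognisable ones, and undecidable for automatic ones. The classification is the same whether or not deviations may cross themselves, although the two properties differ already on a preference with three pairs. In the decidable cases, success is witnessed by a relation of polynomial size on the states of the input, whereas the smallest graph witnessing failure may be exponentially large.

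The reductions use orders in which incomparability is not transitive. They do not settle the complexity for strict weak orders, and in particular whether the problem is decidable for automatic total orders. The paper also does not treat graphs in which some nodes belong to an opponent.

\end{document}
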